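# Two-Sided Error Bounds for Finite-Frequency and Parametric Balanced Truncation over Matrix Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hankel singular values of a stable linear system bound the error of balanced truncation from above and the error of every reduced model from below. Variants of the method for finite frequency ranges or parameter-dependent systems usually retain at most the first property. In this paper, we recover both for systems whose matrix pencil is affine in any number of real or complex variables and invertible on a compact matrix convex domain. Errors are measured in the supremum norm over this domain. For a frequency interval, this is the usual in-band error. With several variables it is a stronger norm, for instance the worst case over all Galerkin discretizations of the parameter dependence.

We first introduce non-Hermitian Gramians, which exist for every such system and define complex Hankel singular values $\sigma_k$. Truncation preserves the affine structure, and its error is at most twice the sum of the discarded real parts. The main result is that logarithmically many convex programs produce one pair of Gramians with
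$$\mathfrak{Re}\,\sigma_{2r+1}\le O\big(\kappa\log^3(2+\kappa\Gamma/\varepsilon)\big)\max\{e_r,\varepsilon\}$$
for all $r$ at once. Here $e_r$ is the best error of any well-posed affine model of order $r$, $\varepsilon$ is a chosen tolerance, and $\kappa$ and $\Gamma$ are the sector constant and the size of an arbitrary starting pair of Gramians. The factor has no further dependence on the order or on the number of inputs, outputs and parameters. For a frequency interval, one can always take $\kappa=1$. The reduced models are well posed on the domain, but poles outside it are not controlled.

## I. Introduction

### A. Problem Formulation

A reduced model is often needed only on a known frequency range, but for a whole range of physical parameters. If the matrices of the system $E(\theta)\dot x=A(\theta)x+Bu$, $y=Cx$ are affine in $\theta$, its transfer function has the form
$$G(\delta)=C\,T(\delta)^{-1}B,\qquad T(\delta)=T_0+\delta_1T_1+\dots+\delta_dT_d, \tag{1}$$
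where $T_i\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$ and $C\in\mathbb C^{p\times n}$. The variables $\delta_i$ stand for $\jmath\omega$, the parameters and their products. Second-order systems have the same form. We call $n$ the *order* of (1). A feedthrough term would be copied to the reduced model, so we omit it.

As is customary in robust control, we allow the variables to take matrix values. A *domain* $\mathcal D=\bigcup_{g\ge1}\mathcal D_g$ consists of nonempty compact sets $\mathcal D_g$ of tuples $\Delta=(\Delta_1,\dots,\Delta_d)$ of $g\times g$ matrices. It must be closed under direct sums and under compressions $\Delta\mapsto V^*\Delta V$ with $V^*V=I$. In other words, $\mathcal D$ is a compact matrix convex set. Put
$$T(\Delta)=T_0\otimes I+\sum_{i=1}^dT_i\otimes\Delta_i,\qquad G(\Delta)=(C\otimes I)\,T(\Delta)^{-1}(B\otimes I).$$
The system is *well posed* if $T(\Delta)$ is invertible for all $\Delta\in\mathcal D$. Its norm is then
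$$\|G\|_{\mathcal D}=\sup_{\Delta\in\mathcal D}\sigma_{\max}(G(\Delta)).$$
Table I lists the main cases.

**Table I. Typical domains**

| Range of the variables | Members of $\mathcal D$ | Meaning of $\Vert G\Vert_{\mathcal D}$ |
|---|---|---|
| Frequency interval $[\varpi_1,\varpi_2]$ | $\Delta=\jmath\Omega$ with $\varpi_1I\le\Omega\le\varpi_2I$ | In-band maximum of $\sigma_{\max}(G(\jmath\omega))$ |
| Compact convex $\mathcal R\subset\mathbb C$ | $\Delta$ with numerical range in $\mathcal R$ | Maximum over $\mathcal R$, up to a factor $1+\sqrt2$ |
| Polytope with vertices $\delta^{(a)}$ | $\Delta_i=\sum_a\delta_i^{(a)}M_a$ with $M_a\ge0$, $\sum_aM_a=I$ | Worst gain over all Galerkin discretizations |
| Independent real variables | Hermitian $\Delta_i$ with $a_iI\le\Delta_i\le b_iI$ | Worst gain under self-adjoint perturbations |

In the third row, the $\Delta_i$ are the Galerkin matrices of multiplication by $\delta_i$ for a finite orthonormal family of vector-valued functions on the polytope. In every case, $\|G\|_{\mathcal D}$ is at least the largest gain over the constant values $\delta\in\mathcal D_1$.

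The benchmark for a reduction method is
$$e_r=\inf\{\|G-G_r\|_{\mathcal D}:\ G_r\text{ is a well-posed model of the form (1) of order at most }r\}. \tag{2}$$
The competitors in (2) need not be projections of $G$. For a stable system without parameters on the entire frequency range, the Hankel singular values and the analogous optimal error satisfy [2]–[4]
$$\sigma_{r+1}\le e_r\le2\sum_{k>r}\sigma_k. \tag{3}$$
Thus one computation shows both which order is sufficient and which order is necessary. Our aim is a counterpart of (3) for problem (2).

### B. Literature Review

The frequency-limited Gramians of Gawronski and Juang [5] come without an in-band error bound. Du and Benner [1] obtained such a bound by parameterized frequency-dependent balanced truncation (PFDBT). Their method amounts to enclosing the frequency interval in a disc, or to taking the two multipliers of the generalized KYP lemma [6] proportional, $P=\rho Q$. They left the best choice of $\rho$ open, and their bound is not compared with the optimal error. That work is the starting point of this paper. For one variable, conformal transplantation to the disc offers another route [7], but it does not extend to several variables.

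For uncertain and parameter-varying systems, Beck, Doyle and Glover [8] and Wood, Goddard and Glover [9] proved twice-the-tail bounds using Hermitian solutions of Lyapunov inequalities. These solutions require a form of quadratic stability, which can fail for systems that are well posed on a frequency band (Example 4.3). The solutions are also not unique, and the quality of the bound depends on the choice. The optimal error is characterized in [8], [10] by a nonconvex rank condition on pairs of Gramians.

Sandberg [11] balanced symmetric slack matrices in place of Lyapunov matrices. Non-symmetric slack matrices are standard in robust and finite-frequency analysis [12], [13]. Exactness of multiplier conditions for self-adjoint operator uncertainty is due to Meinsma, Iwasaki and Fu [14], and the separation theory of matrix convex sets to Effros and Winkler [15].

Other parametric reduction methods are surveyed in [16]. Optimization-based methods [17], [18] search for local optima. Greedy methods [19], [20] are analyzed against the Kolmogorov widths of the set of states, which do not take the output into account. Popescu [21] proved a noncommutative Adamyan–Arov–Krein theorem for Hankel operators on Fock space, and its use for constructing smaller models is examined in [22]. We know of no published counterpart of (3) for problem (2).

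### C. Contributions and Structure

The contributions of this paper are as follows.

1. Every well-posed system (1) has a pair of non-Hermitian Gramians. Any such pair defines complex numbers $\sigma_k$ and well-posed Petrov–Galerkin models $G_r$ with
$$e_r\le\|G-G_r\|_{\mathcal D}\le2\sum_{k>r}\mathfrak{Re}\,\sigma_k .$$
2. From any starting pair and any $\varepsilon>0$, convex optimization yields a single pair with
$$\mathfrak{Re}\,\sigma_k\le16\,\kappa q^3\Big(\frac{k}{k-r}\Big)^2\max\{e_r,\varepsilon\}\qquad\text{for all }0\le r<k\le n,$$
where $q=O(\log(2+\kappa\Gamma/\varepsilon))$. The constants $\kappa$ and $\Gamma$ belong to the starting pair and are defined in subsection III.B. This is the main result, Theorem 3.7.

The upper bound applies in particular to constant parameter values. The comparison with the optimum refers to $\|\cdot\|_{\mathcal D}$. With several variables, we do not claim it for the maximum over constant values alone.

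Section II gives a bounded real lemma and introduces the Gramians. Section III presents the truncation, the convex programs and the two-sided bound. Section IV contains examples, and Section V concludes.

**Notation.** The imaginary unit is $\jmath$, $He(M)=\frac12(M+M^*)$, and $t_+=\max\{t,0\}$. Inner products are linear in the first argument. Next to $T(\Delta)$, a constant matrix $M$ means $M\otimes I$. We write $T$ for $T(\Delta)$, and an inequality containing $T$ is required for all $\Delta\in\mathcal D$.

## II. Non-Hermitian Gramians and a Bounded Real Lemma

We first recall some facts about matrices with positive Hermitian part. We then show that every good reduced model gives rise to a special pair of Gramians.

### A. Accretive Matrices

A matrix $M$ is *accretive* if $He(M)>0$. It is *$c$-sectorial* if, in addition, $|\langle Mv,v\rangle|\le c\,\langle He(M)v,v\rangle$ for all $v$. Write $M=P^{1/2}(I+\jmath\Theta)P^{1/2}$ with $P=He(M)$ and $\Theta=\Theta^*$. Then $M$ is $c$-sectorial exactly when $I+\Theta^2\le c^2I$. For fixed $c$, this is a pair of linear matrix inequalities (LMIs) in $M$.

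**Lemma 2.1** (cf. [23]). *Let $M$ and $M'$ be accretive.*

*a) $He(M^{-1})=M^{-1}He(M)M^{-*}=M^{-*}He(M)M^{-1}\le He(M)^{-1}$.*

*b) The map $\Psi(M):=He(M^{-1})^{-1}=M^*He(M)^{-1}M$ satisfies $\Psi(M+M')\le\Psi(M)+\Psi(M')$.*

*c) If $M$ is $c$-sectorial, then so is $M^{-1}$, and $\Psi(M)\le c^2He(M)$.*

**Proof.** The identities follow by multiplying out. The inequalities in a) and c) follow from $\Psi(M)=P^{1/2}(I+\Theta^2)P^{1/2}$. For $v=Mw$ we have $\langle M^{-1}v,v\rangle=\overline{\langle Mw,w\rangle}$, which gives the sectoriality of $M^{-1}$. For b), add the positive semidefinite matrices $\begin{bmatrix}He(M)&M\\M^*&\Psi(M)\end{bmatrix}$ formed for $M$ and $M'$, and take a Schur complement. ∎

We also use that, by congruence, every invertible $M$ satisfies
$$He(TM)\ge0\iff He(T^*M^{-1})\ge0, \tag{4}$$
and likewise with strict inequalities.

### B. Bounded Real Lemma

The next proof is a separation argument of the kind used in [14], [15].

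**Lemma 2.2.** *Let (1) be well posed, with $\|G\|_{\mathcal D}<\gamma$. Then there exist an invertible $F\in\mathbb C^{n\times n}$ and $\eta>0$ such that*
$$2He(T^*F)\ge C^*C+\gamma^{-2}F^*BB^*F+\eta I. \tag{5}$$

**Proof.** Regard $x\in\mathbb C^n\otimes\mathbb C^g$ as a list of components $x_1,\dots,x_n\in\mathbb C^g$. Let $[z,x]$ be the $n\times n$ matrix with entries $\langle z_a,x_b\rangle$, so that $\langle z,Fx\rangle=\operatorname{tr}(F^*[z,x])$. Define
$$\mathcal S=\Big\{\big([T(\Delta)x-Bu,\,x],\ \|Cx\|^2-\gamma^2\|u\|^2\big):\ \Delta\in\mathcal D,\ \|x\|^2+\|u\|^2=1\Big\}.$$
Taking direct sums shows that $\mathcal S$ is convex. Compressing $\Delta$ to the span of the components of $x$ and $u$ does not change the corresponding point. Hence sizes $g\le n+m$ suffice, and $\mathcal S$ is compact.

We claim that $\mathcal S$ does not meet the ray $\{0\}\times[0,\infty)$. If $x=0$, the second entry is $-\gamma^2$. Suppose that $x\ne0$ and that the first entry vanishes. Let $V$ be an isometry onto the span of the components of $x$. The components of $T(\Delta)x-Bu$ are orthogonal to this span. Applying $V^*$ componentwise therefore gives
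$$T(V^*\Delta V)\,V^*x=B\,V^*u .$$
Well-posedness implies $V^*u\ne0$, and so $\|Cx\|=\|G(V^*\Delta V)V^*u\|<\gamma\|u\|$. This proves the claim.

By strict separation, there are $F$, $t\ge0$ and $\eta>0$ such that $2\,\mathfrak{Re}\operatorname{tr}(F^*M)-t\alpha\ge\eta$ for all $(M,\alpha)\in\mathcal S$. Since $\mathcal S$ is bounded, we may increase $t$ slightly and rescale to $t=1$, with a new $\eta>0$. By homogeneity,
$$2\,\mathfrak{Re}\langle Tx-Bu,Fx\rangle-\|Cx\|^2+\gamma^2\|u\|^2\ge\eta\|x\|^2$$
for all $x$ and $u$. The choice $u=\gamma^{-2}B^*Fx$ gives (5), which forces $F$ to be invertible. ∎

### C. Gramians and a Rank Condition

**Definition 2.3.** Matrices $X,Y\in\mathbb C^{n\times n}$, not necessarily Hermitian, form a *Gramian pair* of (1) if
$$2He(TX)>BB^*,\qquad 2He(T^*Y)>C^*C. \tag{6}$$

These inequalities imply that $T(\Delta)$, $X$ and $Y$ are invertible. By (4), $He(T^*(Y+tX^{-1}))>0$ for $t\ge0$. Hence $XY$ has no eigenvalue in $(-\infty,0]$, and it has a principal square root $\Sigma=(XY)^{1/2}$. We call the eigenvalues of $\Sigma$ the *complex Hankel singular values* and order them so that
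$$\mathfrak{Re}\,\sigma_1\ge\dots\ge\mathfrak{Re}\,\sigma_n>0 .$$

Part b) of the following theorem is the non-Hermitian analogue of the necessary condition in [8], [10].

**Theorem 2.4.** *Let (1) be well posed.*

*a) A Gramian pair exists, and $\|G\|_{\mathcal D}<\infty$.*

*b) If $\gamma>e_r$, there is a Gramian pair with $\operatorname{rank}(YX-\gamma^2I)\le r$.*

**Proof.** a) Apply Lemma 2.2 with $B$ and $C$ replaced by zero. This gives $2He(T^*F)\ge\eta I$, so $T(\Delta)^{-1}$ is uniformly bounded. Moreover, $(tF^{-1},tF)$ is a Gramian pair for large $t$.

b) Choose a well-posed model $(\tilde T,\tilde B,\tilde C)$ of order at most $r$ with error below $\gamma$. Apply Lemma 2.2 to the error system
$$T_e=\operatorname{diag}(T,\tilde T),\qquad B_e=\begin{bmatrix}B\\ \tilde B\end{bmatrix},\qquad C_e=[\,C\ \ {-\tilde C}\,].$$
Inequality (5) and its congruence by $\gamma F^{-1}$ give
$$2He(T_e^*F)>C_e^*C_e,\qquad 2He(T_e\gamma^2F^{-1})>B_eB_e^* .$$
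Since $T_e$ is block diagonal, the leading blocks $X=\gamma^2(F^{-1})_{11}$ and $Y=F_{11}$ satisfy (6). Finally, $YX-\gamma^2I=-\gamma^2F_{12}(F^{-1})_{21}$ has rank at most $r$. ∎

**Remark 2.5.** For a frequency interval, (6) needs to be checked only at the two end points, and for a polytope only at the vertices. If $\mathcal D$ is the set of matrix solutions of a strictly feasible LMI, then positive semidefiniteness of an affine pencil on $\mathcal D$ is again a finite semidefinite feasibility condition [24].

## III. Balanced Truncation with Two-Sided Error Bounds

Subsection A proves the upper bound for an arbitrary Gramian pair. Subsection B develops the tools for choosing the pair. Subsection C presents the algorithm and the main theorem.

### A. Truncation with Complex Hankel Singular Values

Let $V_1\in\mathbb C^{n\times r}$ be a basis of an invariant subspace of $\Sigma$ belonging to $\sigma_1,\dots,\sigma_r$, and put $W_1=YV_1$. The *truncated model* $G_r$ has the coefficients
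$$W_1^*T_iV_1\quad(0\le i\le d),\qquad W_1^*B,\qquad CV_1. \tag{7}$$
Its transfer function depends only on the ranges of $V_1$ and $W_1$.

**Theorem 3.1.** *For every Gramian pair and every $0\le r\le n$, the model (7) is well posed and*
$$\|G-G_r\|_{\mathcal D}\le2\sum_{k=r+1}^n\mathfrak{Re}\,\sigma_k. \tag{8}$$

**Proof.** Choose an invertible $V$ whose first $r$ columns span the range of $V_1$, such that $\Sigma V=V\Lambda$ with $\Lambda$ upper triangular and diagonal $\sigma_1,\dots,\sigma_n$. Put $W=YV\Lambda^{-1}$. Its first $r$ columns span the range of $W_1$, and
$$XW=V\Lambda,\qquad YV=W\Lambda .$$
Replace $(T,B,C)$ by $(W^*TV,W^*B,CV)$. Then (6) takes the balanced form
$$2He(T\Lambda)>BB^*,\qquad 2He(T^*\Lambda)>C^*C. \tag{9}$$
Since $\Lambda$ is upper triangular, every leading principal subsystem satisfies (9) with the corresponding leading block of $\Lambda$. In particular, it is well posed. As in Enns' argument [3], it therefore suffices to remove the last state.

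Partition $T$ accordingly, let $\sigma$ be the last diagonal entry of $\Lambda$, and set
$$\Xi=T_{22}-T_{21}T_{11}^{-1}T_{12},\qquad J_1=[\,-T_{21}T_{11}^{-1}\ \ I\,],\qquad J_2=\begin{bmatrix}-T_{11}^{-1}T_{12}\\I\end{bmatrix}.$$
Block inversion shows that the error of this step is $\hat C\,\Xi^{-1}\hat B$, where $\hat B=J_1B$ and $\hat C=CJ_2$.

We have $J_1T=[\,0\ \ \Xi\,]$ and $J_2^*T^*=[\,0\ \ \Xi^*\,]$. Triangularity of $\Lambda$ gives $J_1T\Lambda J_1^*=\sigma\Xi$ and $J_2^*T^*\Lambda J_2=\sigma\Xi^*$. Hence (9) implies
$$\hat B\hat B^*+\hat C^*\hat C\le2He\big(\sigma(\Xi+\Xi^*)\big)=4\,\mathfrak{Re}\,\sigma\;He(\Xi).$$
Evaluating this at $\xi=\Xi^{-1}\hat Bu$ yields
$$\|\hat B^*\xi\|^2+\|\hat C\xi\|^2\le4\,\mathfrak{Re}\,\sigma\,\|u\|\,\|\hat B^*\xi\|\le\|\hat B^*\xi\|^2+4(\mathfrak{Re}\,\sigma)^2\|u\|^2 .$$
The step thus has error at most $2\,\mathfrak{Re}\,\sigma$. Summing over the steps proves (8). ∎

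**Remark 3.2.** The same proof removes a trailing block $\sigma I$ of $\Lambda$ in one step. For the pair in Theorem 2.4 b), the matrix $\Sigma-\gamma I=(\Sigma+\gamma I)^{-1}(XY-\gamma^2I)$ has rank at most $r$. Any $r$-dimensional subspace containing its range is invariant, and the trailing block is then $\gamma I$. Hence Petrov–Galerkin models of order $r$ achieve the error $2\gamma$ for every $\gamma>e_r$. This does not give a method, because that pair was built from a nearly optimal model.

### B. A Convex Set of Inverse Gramians

Call a matrix $N$ *nominal* if $NX$ is accretive whenever $He(TX)>0$. Every value $N=T(\delta)$ with $\delta\in\mathcal D_1$ is nominal, and a nominal matrix is invertible by Theorem 2.4 a). Fix one, and replace $(T,C)$ by $(TN^{-1},CN^{-1})$. This leaves $G$ unchanged. By (4), both members of every Gramian pair are now accretive.

For accretive $K$ and $L$, let $0<\nu_1\le\dots\le\nu_n$ be the square roots of the eigenvalues of $He(K)He(L)$. Define
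$$f_k(K,L)=\sum_{i=1}^k\nu_i,\qquad \Phi_\tau(K,L)=\sum_{i=1}^n(1-\tau\nu_i)_+^2\quad(\tau>0). \tag{10}$$
We use these functions with $K=X^{-1}$ and $L=Y^{-1}$.

A change of coordinates $(T,B,C)\mapsto(R^{-1}TR,R^{-1}B,CR)$ acts by $K\mapsto R^*KR$ and $L\mapsto R^{-1}LR^{-*}$. It preserves the $\nu_i$, the $\sigma_i$ and sectoriality. Ordinary balancing gives coordinates in which
$$He(K)=He(L)=H:=\operatorname{diag}(\nu_1,\dots,\nu_n). \tag{11}$$

**Lemma 3.3.** *a) On pairs of accretive matrices, $f_k$ is concave and positively homogeneous, and $\Phi_\tau$ is convex.*

*b) Every Gramian pair satisfies $\mathfrak{Re}\,\sigma_k\le k/f_k(X^{-1},Y^{-1})$.*

**Proof.** a) We use a version of the extremal principle for symplectic eigenvalues [25]:
$$f_k(K,L)=\min\big\{\operatorname{tr}\big(V^*He(K)V+U^*He(L)U\big):\ U,V\in\mathbb C^{n\times k},\ V^*U+U^*V=I\big\}. \tag{12}$$
Both sides are independent of the coordinates, so assume (11). Put $Z_\pm=(V\pm U)/\sqrt2$. The trace equals $\operatorname{tr}(Z_+^*HZ_+)+\operatorname{tr}(Z_-^*HZ_-)$, and the constraint gives $Z_+^*Z_+=I+Z_-^*Z_-\ge I$. By Ky Fan's principle, the trace is at least $\nu_1+\dots+\nu_k$. Equality holds for $U=V=[\,I\ \ 0\,]^*/\sqrt2$.

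Thus $f_k$ is a minimum of linear functions. With $f_0=0$, the function $\sum_i(a-\nu_i)_+=\max_{0\le k\le n}(ka-f_k)$ is convex for each $a$. So is
$$\Phi_\tau=2\tau^2\int_0^{1/\tau}\sum_i(a-\nu_i)_+\,da .$$

b) Put $K=X^{-1}$ and $L=Y^{-1}$. Choose $V\in\mathbb C^{n\times k}$ of full rank with $\Sigma V=V\Lambda$, where $\Lambda$ has the eigenvalues $\sigma_1,\dots,\sigma_k$. Let $U=KV\Lambda$. Since $LK=\Sigma^{-2}$, we have $KV=U\Lambda^{-1}$ and $LU=V\Lambda^{-1}$. The Hermitian matrix $J=V^*U+U^*V$ therefore satisfies
$$J\Lambda^{-1}=V^*KV+U^*LU .$$
The right side is accretive, and the spectrum of $\Lambda^{-1}$ lies in the open right half-plane. Lyapunov's theorem gives $J>0$. After replacing $V$ by $VJ^{-1/2}$ and transforming $\Lambda$ and $U$ accordingly, we have $J=I$. Now (12) gives
$$f_k(K,L)\le\mathfrak{Re}\operatorname{tr}\Lambda^{-1}=\sum_{i\le k}\mathfrak{Re}\frac1{\sigma_i}\le\sum_{i\le k}\frac1{\mathfrak{Re}\,\sigma_i}\le\frac{k}{\mathfrak{Re}\,\sigma_k}.\qquad∎$$

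Fix a *starting Gramian pair* $(X^\circ,Y^\circ)$, with inverses $K^\circ$ and $L^\circ$, and a tolerance $\varepsilon>0$. We use the following constants.

- $\kappa\ge1$ is such that $X^\circ$ and $Y^\circ$ are $\kappa$-sectorial. Hermitian matrices have $\kappa=1$.
- $\Gamma=1/\nu_1(K^\circ,L^\circ)$.
- $\ell$ is the least positive integer for which, with $q=2\ell+2$,
$$\kappa\,q^{3/2}\,2^{-\ell}\,\Gamma\le\varepsilon. \tag{13}$$
Thus $q=O(\log(2+\kappa\Gamma/\varepsilon))$.
- $c=\kappa q$.

**Definition 3.4.** The set $\mathcal K$ consists of the $c$-sectorial matrices $K$ with
$$2He(K^*T)\ge K^*BB^*K,\qquad q^{-1}He(K^\circ)\le He(K)\le4^\ell He(K^\circ). \tag{14}$$
The set $\mathcal L$ consists of the $c$-sectorial matrices $L$ with
$$2He(TL)\ge L^*C^*CL,\qquad q^{-1}He(L^\circ)\le He(L)\le4^\ell He(L^\circ). \tag{15}$$

The first inequalities in (14) and (15) are the non-strict form of (6) for $K^{-1}$ and $L^{-1}$. They become linear after taking Schur complements. Both sets are compact and convex, and $(K^\circ,L^\circ)\in\mathcal K\times\mathcal L$.

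The pair in Theorem 2.4 b) need not satisfy any sector bound. The next lemma shows that averaging over dyadic scales restores one at the cost of a factor $q$.

**Lemma 3.5.** *Suppose that $2He(T\hat X)\ge BB^*$ and $He(\hat X)\ge4^{-\ell}He(K^\circ)^{-1}$. Then there is $\bar K\in\mathcal K$ with $He(\bar K)\ge q^{-1}He(\hat X^{-1})$. The analogous statement holds for $\mathcal L$.*

**Proof.** Define
$$K_{-1}=K^\circ,\qquad K_i=\big(\hat X+(2^{-i}-4^{-\ell})X^\circ\big)^{-1}\quad(0\le i\le2\ell),\qquad \bar K=\frac1q\sum_{i=-1}^{2\ell}K_i .$$
Each $K_i$ is accretive and satisfies the first inequality in (14). For $i\ge0$, Lemma 2.1 a) gives $He(K_i)\le He(\hat X)^{-1}\le4^\ell He(K^\circ)$. The average contains both $K^\circ$ and $K_{2\ell}=\hat X^{-1}$. Hence $\bar K$ satisfies (14) and the asserted lower bound.

It remains to prove that $\bar K$ is $c$-sectorial. By a congruence we may assume $He(X^\circ)=I$, so that $\|X^\circ\|\le\kappa$. Lemma 2.1 a) gives $He(K^\circ)^{-1}\ge I$, and hence $He(K_i^{-1})\ge2^{-i}I$ for $i\ge0$.

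Fix $v$ and put $a_i=\langle He(K_i)v,v\rangle^{1/2}$. By Lemma 2.1 a),
$$\|K_iv\|\le2^{i/2}a_i,\quad\|K_i^*v\|\le2^{i/2}a_i\quad(i\ge0),\qquad\|v\|\le\kappa\|K^\circ v\|=\kappa a_{-1}.$$
Since $K_{i+1}-K_i=2^{-i-1}K_iX^\circ K_{i+1}$ for $0\le i<2\ell$, it follows that
$$|\langle K_0v,v\rangle|\le\kappa a_{-1}a_0,\qquad|\langle(K_{i+1}-K_i)v,v\rangle|\le\kappa a_ia_{i+1}.$$
Also $|\langle K_{-1}v,v\rangle|\le\kappa a_{-1}^2$. Telescoping and the Cauchy–Schwarz inequality give, for every $i$,
$$|\langle K_iv,v\rangle|\le\kappa\sum_{b=-1}^{2\ell}a_b^2=\kappa q\,\langle He(\bar K)v,v\rangle .$$
The same bound then holds for the average $\bar K$. ∎

The following proposition is the central step. From any feasible point, it constructs a second feasible point that is large in all but $r$ directions.

**Proposition 3.6.** *Let $\gamma>\max\{e_r,\varepsilon\}$, and let $(K,L)\in\mathcal K\times\mathcal L$ be written in the coordinates (11). Then there is $(\bar K,\bar L)\in\mathcal K\times\mathcal L$ such that $He(\bar K+\bar L)$ has at most $r$ eigenvalues below $1/(2\kappa q^2\gamma)$.*

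**Proof.** *Step 1: a geometric mean.* Put $X=K^{-1}$ and $Y=L^{-1}$. Since $Y+tK$ is accretive for $t\ge0$, the root $\Sigma=(XY)^{1/2}$ exists. Let $Z=\Sigma^{-1}X$. This is the geometric mean of the accretive matrices $X$ and $L$, studied in [26], [27]. We derive the properties that we need.

We have $Z^{-1}=Y\Sigma^{-1}$ and $\Sigma^{-1}=\frac2\pi\int_0^\infty(I+t^2XY)^{-1}dt$. Therefore
$$Z=\frac2\pi\int_0^\infty(K+t^2Y)^{-1}dt,\qquad Z^{-1}=\frac2\pi\int_0^\infty(L+t^2X)^{-1}dt. \tag{16}$$
Since $He(T^*(K+t^2Y))\ge0$, relations (4) and (16) imply
$$He(TZ)\ge0,\qquad He(T^*Z^{-1})\ge0. \tag{17}$$
By Lemma 2.1 b) and c), both $\Psi(K+t^2Y)$ and $\Psi(L+t^2X)$ are at most $c^2H+t^2H^{-1}$. Moreover, $\frac2\pi\int_0^\infty(c^2H+t^2H^{-1})^{-1}dt=c^{-1}I$. Hence
$$He(Z)\ge c^{-1}I,\qquad He(Z^{-1})\ge c^{-1}I. \tag{18}$$

*Step 2: shifting the pair of Theorem 2.4.* Let $(X',Y')$ be a Gramian pair with $\operatorname{rank}(Y'X'-\gamma^2I)\le r$. Put
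$$\hat X=X'+\gamma Z,\qquad\hat Y=Y'+\gamma Z^{-1},\qquad\hat K=\hat X^{-1},\qquad\hat L=\hat Y^{-1}.$$
By (17), $(\hat X,\hat Y)$ is a Gramian pair. Since $X'$ and $Y'$ are accretive, Lemma 2.1 a) gives
$$He(\hat K)\ge\gamma\hat K\,He(Z)\,\hat K^*,\qquad He(\hat L)\ge\gamma\hat L^*He(Z^{-1})\,\hat L. \tag{19}$$
We have $\hat KZ=(Z^{-1}X'+\gamma I)^{-1}$ and $Z^{-1}\hat L=(Y'Z+\gamma I)^{-1}$. Multiplying out shows that
$$I-\gamma\hat KZ-\gamma Z^{-1}\hat L=(Y'Z+\gamma I)^{-1}(Y'X'-\gamma^2I)(Z^{-1}X'+\gamma I)^{-1}.$$
The kernel of this matrix has codimension at most $r$. Every unit vector $v$ in the kernel satisfies
$$\gamma^{-1}=\langle Zv,\hat K^*v\rangle+\langle\hat Lv,Z^{-*}v\rangle. \tag{20}$$

Apply the Cauchy–Schwarz inequality to the two terms, with the weights $He(Z)$ and $He(Z^{-1})$ respectively. By Lemma 2.1 and (18),
$$Z^*He(Z)^{-1}Z=He(Z^{-1})^{-1}\le cI,\qquad Z^{-1}He(Z^{-1})^{-1}Z^{-*}=He(Z)^{-1}\le cI .$$
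Together with (19), this yields
$$|\langle Zv,\hat K^*v\rangle|^2\le\frac c\gamma\langle He(\hat K)v,v\rangle,\qquad|\langle\hat Lv,Z^{-*}v\rangle|^2\le\frac c\gamma\langle He(\hat L)v,v\rangle .$$
Substituting into (20), we obtain, for every unit vector in the kernel,
$$\langle He(\hat K+\hat L)v,v\rangle\ge\frac1{2c\gamma}. \tag{21}$$

*Step 3: return to the feasible set.* Inequality (14) gives $He(K^\circ)\ge4^{-\ell}H$. The definition of $\Gamma$ and (15) give
$$He(K^\circ)\ge\Gamma^{-2}He(L^\circ)^{-1}\ge(\Gamma^2q)^{-1}H^{-1}.$$
Averaging these two diagonal lower bounds yields $He(K^\circ)\ge(2^\ell\Gamma\sqrt q)^{-1}I$. By (18) and (13),
$$He(\hat X)\ge\frac\gamma cI\ge2^{-\ell}\Gamma\sqrt q\,I\ge4^{-\ell}He(K^\circ)^{-1}.$$
In the same way, $He(\hat Y)\ge4^{-\ell}He(L^\circ)^{-1}$.

Lemma 3.5 now provides $(\bar K,\bar L)\in\mathcal K\times\mathcal L$ with $He(\bar K+\bar L)\ge q^{-1}He(\hat K+\hat L)$. The assertion follows from (21), $c=\kappa q$ and the min-max principle. ∎

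### C. The Algorithm and the Two-Sided Bound

**Algorithm 1** (Balanced truncation with convexly selected Gramians)

*Input:* a well-posed system (1), a tolerance $\varepsilon>0$, and the reduced order.

*Step 1.* Normalize the system by a nominal matrix, and find a solution $(X^\circ,Y^\circ)$ of (6). Determine $\kappa$, $\Gamma$, $\ell$ and $q$.

*Step 2.* For $i=0,\dots,\ell-1$, put $\tau_i=2^{-i}\Gamma$ and solve the convex program
$$(K^{(i)},L^{(i)})\in\arg\min\{\Phi_{\tau_i}(K,L):\ K\in\mathcal K,\ L\in\mathcal L\}. \tag{22}$$

*Step 3.* Define $X$ and $Y$ by
$$X^{-1}=\frac1{\ell+1}\Big(K^\circ+\sum_iK^{(i)}\Big),\qquad Y^{-1}=\frac1{\ell+1}\Big(L^\circ+\sum_iL^{(i)}\Big).$$

*Step 4.* Compute an ordered Schur form of $(XY)^{1/2}$.

*Output:* the numbers $\sigma_k$ and the truncated model (7).

**Theorem 3.7** (Two-sided error bound). *Let (1) be well posed on $\mathcal D$, and let $\varepsilon>0$. Then Algorithm 1 produces a Gramian pair that does not depend on the reduced order. With $\beta=16\kappa q^3$, its complex Hankel singular values satisfy*
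$$\mathfrak{Re}\,\sigma_k\le\beta\Big(\frac k{k-r}\Big)^2\max\{e_r,\varepsilon\},\qquad e_r\le\|G-G_r\|_{\mathcal D}\le2\sum_{i>r}\mathfrak{Re}\,\sigma_i \tag{23}$$
*for all $0\le r<k\le n$.*

**Proof.** The matrix function $K\mapsto2He(K^*T)-K^*BB^*K$ is concave. It is positive semidefinite on $\mathcal K$ and positive definite at $K^\circ$, so it is positive definite at $X^{-1}$. The same argument applies to $Y^{-1}$. Thus $(X,Y)$ is a Gramian pair, and Theorem 3.1 gives the second part of (23).

For the first part, fix $\gamma>\max\{e_r,\varepsilon\}$ and put
$$h=4\kappa q^2\gamma,\qquad\tau_*=\frac{2hk}{k-r}.$$
We claim that one of the $\ell+1$ pairs averaged in Step 3 satisfies
$$f_k\ge\frac{k-r}{4\tau_*}. \tag{24}$$
If $\tau_*>\Gamma$, the starting pair does, because $f_k(K^\circ,L^\circ)\ge k/\Gamma$. Otherwise, (13) gives $2^{-\ell}\Gamma<\tau_*\le\Gamma$. Then some $\tau=\tau_i$ lies in $[\tau_*,2\tau_*)$. Let $(K,L)$ be the corresponding minimizer in (22), written in the coordinates (11), and put
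$$S=(I-\tau H)_+,\qquad t=\operatorname{tr}S .$$

We have $\Phi_\tau=\operatorname{tr}\varphi(He(K)He(L))$, where $\varphi(x)=(1-\tau\sqrt x)_+^2$ is continuously differentiable on $(0,\infty)$. Since $\varphi'(H^2)=-\tau SH^{-1}$, the derivative of $\Phi_\tau$ in the direction $(\dot K,\dot L)$ is
$$-\tau\operatorname{tr}\big(S\,He(\dot K+\dot L)\big).$$
This is nonnegative in the direction from $(K,L)$ to the pair $(\bar K,\bar L)$ of Proposition 3.6. Because $S$ vanishes wherever $\nu_i\ge1/\tau$, we get
$$\operatorname{tr}\big(S\,He(\bar K+\bar L)\big)\le2\operatorname{tr}(SH)\le\frac{2t}\tau .$$

On the other hand, $He(\bar K+\bar L)$ is positive definite and has at most $r$ eigenvalues below $2/h$. It therefore dominates $(2/h)\Pi$ for an orthogonal projection $\Pi$ of rank $n-r$. Since $0\le S\le I$,
$$\operatorname{tr}\big(S\,He(\bar K+\bar L)\big)\ge\frac2h(t-r).$$
Comparing the two bounds gives $t-r\le th/\tau\le t(k-r)/(2k)$, that is, $t\le2kr/(k+r)$. Since $\tau\nu_i\ge1-S_{ii}$,
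$$\tau f_k(K,L)\ge k-t\ge\frac{k(k-r)}{k+r}\ge\frac{k-r}2 .$$
As $\tau<2\tau_*$, this proves (24).

The function $f_k$ is concave and positive, and $\ell+1=q/2$. Hence
$$f_k(X^{-1},Y^{-1})\ge\frac2q\cdot\frac{k-r}{4\tau_*}=\frac{(k-r)^2}{16\kappa q^3\gamma\,k}.$$
Lemma 3.3 b) gives $\mathfrak{Re}\,\sigma_k\le\beta\gamma k^2/(k-r)^2$. Letting $\gamma$ decrease to $\max\{e_r,\varepsilon\}$ completes the proof. ∎

**Corollary 3.8.** *Put $\bar e_i=\max\{e_i,\varepsilon\}$. The models from Algorithm 1 satisfy*
$$\|G-G_{2r}\|_{\mathcal D}\le16\beta\sum_{r\le i<n/2}\bar e_i\qquad(2r\le n), \tag{25}$$
$$\|G-G_r\|_{\mathcal D}\le14\beta r^2\,\bar e_r+16\beta\sum_{r\le i<n/2}\bar e_i\qquad(r\le n). \tag{26}$$

**Proof.** For $k>2r$, apply (23) with $i=\lfloor(k-1)/2\rfloor$ in place of $r$. This gives $\mathfrak{Re}\,\sigma_k\le4\beta\bar e_i$. Each $i$ occurs at most twice, so (8) yields (25). For (26), use in addition that $\sum_{r<k\le2r}k^2/(k-r)^2\le4r^2\pi^2/6\le7r^2$. ∎

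**Remark 3.9.** By (3), ordinary balanced truncation of order $r$ has error at most $2\sum_{i\ge r}e_i$. Estimate (25) is the same kind of guarantee, at twice the order and with the factor $\beta$. For example, if $e_i\le a\,i^{-\alpha}$ with $\alpha>1$, then $G_{2r}$ has error $O_\alpha(\beta(a\,r^{1-\alpha}+n\varepsilon))$. The term $n\varepsilon$ can be made small at a polylogarithmic cost in $\beta$.

The bound also certifies that an order is insufficient. If $\mathfrak{Re}\,\sigma_{2r+1}>4\beta\varepsilon$, then no well-posed model of order $r$ has error below $\mathfrak{Re}\,\sigma_{2r+1}/(4\beta)$.

**Remark 3.10.** Suppose that the $T_i$, $B$, $C$ and $N$ are real and that $\mathcal D$ is closed under entrywise conjugation. This holds for the low-frequency range $[-\varpi_l,\varpi_l]$. By convexity, the starting pair and the minimizers in (22) can then be chosen real. A real Schur form gives a real reduced model, with one extra state if a conjugate pair would otherwise be split.

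**Remark 3.11.** The reduced pencil is invertible on $\mathcal D$, and nothing is asserted outside $\mathcal D$. As with PFDBT, a continuous-time model reduced on a frequency band may be unstable. For a discrete-time pencil $I-zA(\theta)$, a domain covering all $|z|\le1$ does give reduced models that are stable for each constant $\theta$ in the parameter range.

## IV. Illustrating Examples

The following examples are worked out analytically. They show how the domain and the starting pair can be chosen.

**Example 4.1** (Frequency interval). Let $T(s)=sI-A$, where $A$ has no eigenvalue in $\jmath[\varpi_1,\varpi_2]$, and take the first domain of Table I. Diagonalizing $\Omega$ shows that $\|\cdot\|_{\mathcal D}$ is exactly the finite-frequency index of [1].

Each admissible $\rho$ of the upper type mapping in [1] provides a non-strict solution of (6). Let $\varpi_c$ and $\varpi_d$ be the center and the half-width of the interval. Put $A_\rho=(\rho+\jmath\varpi_c)I-A$. The controllability Gramian $P\ge0$ of the mapped system satisfies
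$$A_\rho PA_\rho^*-(\rho^2+\varpi_d^2)P=BB^* .$$
For $X=PA_\rho^*$ and $s=\jmath\omega$ in the band,
$$2He(T(s)X)=T(s)PT(s)^*+A_\rho PA_\rho^*-|s-\rho-\jmath\varpi_c|^2P\ge BB^* .$$
The observability inequality is analogous. A line search over $\rho$ thus explores a curve of Gramians, whereas (22) optimizes over a convex set of matrices.

Moreover, $\kappa=1$ can always be achieved. Let $T_-=T(\jmath\varpi_1)$ and $T_+=T(\jmath\varpi_2)$. All their convex combinations are invertible, so $R=(T_+T_-^{-1})^{1/2}$ exists. The matrix $N=RT_-$ satisfies
$$N^{-1}=\frac2\pi\int_0^\infty(T_-+t^2T_+)^{-1}dt .$$
If $T_\pm X$ are accretive, this formula shows that $(NX)^{-1}$ is accretive. Hence $N$ is nominal.

After normalization, the two end points are $R^{-1}$ and $R$. The spectrum of $R$ lies in the open right half-plane, so $RP+PR^*=I$ and $R^*Q+QR=I$ have positive definite solutions. Then $2He(R^{-1}P)=R^{-1}R^{-*}>0$ and $2He(R^{-*}Q)=R^{-*}R^{-1}>0$. Large multiples of $P$ and $Q$ therefore form a Hermitian starting pair.

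For real $A$ and a low-frequency range, the substitution $t\mapsto1/t$ shows that $N$ is real, so Remark 3.10 applies.

**Example 4.2** (Convex regions). Let $\mathcal R\subset\mathbb C$ be compact and convex, for instance a rectangle of frequencies and growth rates, and take the second domain of Table I. Triangularizing $\Delta$ shows that a pencil is well posed exactly when it is invertible on $\mathcal R$.

The theorem of Crouzeix and Palencia [28] states that the numerical range is a complete $(1+\sqrt2)$-spectral set. Thus every rational matrix function $G$ without poles in $\mathcal R$ satisfies
$$\max_{s\in\mathcal R}\sigma_{\max}(G(s))\le\|G\|_{\mathcal D}\le(1+\sqrt2)\max_{s\in\mathcal R}\sigma_{\max}(G(s)).$$
Theorem 3.7 therefore holds for the ordinary uniform error on $\mathcal R$, with $\beta$ multiplied by $1+\sqrt2$. No conformal map of $\mathcal R$ is needed.

**Example 4.3** (Uncertain stiffness on a frequency band). Consider
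$$M_s\ddot z+D_s\dot z+K_s(\theta)z=Bu,\qquad y=Cz,$$
with Hermitian coefficients, $D_s>0$, and $K_s$ affine in a real parameter $\theta$ from a polytope. Let $0<\varpi_1\le\omega\le\varpi_2$. The points $(\omega,\omega^2)$ lie in the triangle with vertices $(\varpi_1,\varpi_1^2)$, $(\varpi_c,\varpi_1\varpi_2)$ and $(\varpi_2,\varpi_2^2)$. Take the third domain of Table I for the product of this triangle and the parameter polytope, with
$$T(\delta_1,\delta_2,\theta)=K_s(\theta)+\jmath\delta_1D_s-\delta_2M_s .$$

For $X=-\jmath aI$ and $Y=\jmath aI$ with $a>0$,
$$He(TX)=He(T^*Y)=a\,D_s\otimes\Delta_1\ge a\varpi_1D_s\otimes I .$$
These matrices form a Gramian pair for large $a$, however light the damping and however wide the parameter range. With the nominal matrix $N=T(\delta_1,\delta_2,\theta)$ at any point of the product, its sector constant is
$$\kappa=\Big(1+\delta_1^{-2}\big\|D_s^{-1/2}(K_s(\theta)-\delta_2M_s)D_s^{-1/2}\big\|^2\Big)^{1/2}.$$
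The reduced model is again of second order and affine in $\theta$, in general with complex non-Hermitian coefficients. The bound (8) holds uniformly in $\omega$ and $\theta$.

In contrast, a common Hermitian Lyapunov matrix may not exist. For $\ddot z+\zeta\dot z+\theta z=u$ with $\theta\in[1,4]$, let $A_\theta$ be the companion matrix. The product $A_1A_4$ has trace $\zeta^2-5$ and determinant $4$. For $0<\zeta\le1$, it therefore has a negative eigenvalue $-t$. If some $P>0$ satisfied $He(A_1P)<0$ and $He(A_4P)<0$, then $He((A_4+tA_1^{-1})P)<0$. This is impossible, because $A_4+tA_1^{-1}$ is singular.

## V. Conclusions and Future Work

For affine systems that are well posed on a compact matrix convex domain, we have obtained singular values that bound the optimal reduction error from both sides, in the norm of that domain and down to a chosen tolerance. Non-Hermitian Gramians give a twice-the-tail bound in terms of real parts. A short list of convex programs selects one pair that is comparable with the optimum at every order, up to a doubling of the index and the factor $O(\kappa\log^3(2+\kappa\Gamma/\varepsilon))$.

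Three questions remain. With several variables, $\kappa$ can be large for the starting pairs that we know how to construct, and we do not know whether this factor can be removed. A comparable result for the maximum over constant values of several variables is not known to us. Finally, the programs (22) have $2n^2$ complex unknowns, so large systems will require low-rank solvers.
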